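# Asynchronous mean-field clustering at fixed temperature: an elementary proof of convergence to a single-site minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Puzicha, Hofmann and Buhmann state that their asynchronous mean-field scheme converges to a local minimum of the generalized free energy. In this paper, a short proof is given for every real cost function, every fixed positive temperature, every initial condition, and every schedule that visits each site infinitely often. The whole sequence of iterates converges to a solution of the mean-field equations. The limit is a local minimum in the *single-site* sense: any change at one site strictly raises the free energy. This qualification is necessary, since the statement is false for Euclidean neighborhoods, where it can fail on an open set of initial conditions. The proof uses calculus and textbook closure properties of algebraic functions. It needs no Łojasiewicz inequality, no non-degeneracy assumption, and no bound on the time between visits.

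*Keywords:* Clustering; Deterministic annealing; Mean-field equations; Asynchronous updates; Algebraic functions

## 1. Introduction

*Mean-field annealing* replaces the hard assignments of a clustering problem by probabilities, which are improved for one object, or *site*, at a time. In the theory of proximity-based clustering of Puzicha, Hofmann and Buhmann [1], the method rests on a single convergence theorem [1, Theorem 1]. Its hypotheses are very weak. The cost function and the initial condition are arbitrary, and the schedule only has to return to each site infinitely often. No proof is printed in Ref. [1], which refers to Refs. [2,3] for the derivation.

It is easy to see that no update raises the free energy. This does not show that the iterates converge, because coordinate descent can cycle [4]. Baqué et al. [5] pointed out this gap in the mean-field literature. They proved convergence for a modified update with cyclic sweeps, using the Kurdyka–Łojasiewicz inequality. The same inequality underlies general results for cyclic block minimization [6], and for proximal-linear updates with bounded time between visits [7] or with randomized schedules [8]. Other analyses assume log-concavity [9] or a contraction condition [10]. I know of no earlier complete proof for all the schedules admitted in Ref. [1], although I have not examined the derivations in Refs. [2,3].

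Two problems have to be addressed: (i) in which sense the limit is a local minimum, and (ii) why a limit exists. For the first, Ref. [1] calls an algorithm local if it changes one site at a time, but does not define a local minimum. With single-site neighborhoods the theorem is proved here in full (Sections 2 and 3). With Euclidean neighborhoods it is false (Section 4).

The second problem is solved by counting. A non-convergent run would produce uncountably many solutions of some subsystem of the mean-field equations. Every subsystem has only countably many, because the logarithm is not algebraic. The simplification over the Łojasiewicz approach is that a deep theorem of real-analytic geometry, together with the gradient and path-length estimates needed to apply it, is replaced by one short lemma that is proved in full.

Several ideas are borrowed. The descent identity is standard. The second step of Lemma A.1 is a calculus version of an argument of Ax [11], whose transcendence theorem is not itself used. That theorem was recently applied to the critical points of Gaussian mixtures by Wang (see the account in Ref. [12]), by Okuno [12], and by Améndola and Rodriguez [13]. Deducing convergence from vanishing steps and a scarcity of accumulation points goes back to Ostrowski [14]. Sorting the updates by whether they fix an accumulation point is familiar from the theory of asynchronous iterations [15].

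## 2. Mean-field updates and local minima

### 2.1. The update scheme

Assume $N$ sites and $K$ clusters. Let $\mathscr M$ be the set of matrices $\mathbf M\in\{0,1\}^{N\times K}$ with exactly one entry $1$ in each row, and let $\mathscr H:\mathscr M\to\mathbb R$ be any function. This covers every clustering criterion of Ref. [1]. The temperature $T>0$ is fixed.

A factorial distribution on $\mathscr M$ is identified with a matrix $q=(q_{i\nu})$ whose rows $q_i$ are probability vectors. These matrices form a compact set $\mathscr Q$, which is equipped with the Euclidean norm. With $0\log 0=0$, the expected cost and the *generalized free energy* are

$$
\langle\mathscr H\rangle=\sum_{\mathbf M\in\mathscr M}\mathscr H(\mathbf M)\prod_{i=1}^N\sum_{\nu=1}^K M_{i\nu}q_{i\nu},
\qquad
\mathscr F_T(q)=\langle\mathscr H\rangle+T\sum_{i,\nu}q_{i\nu}\log q_{i\nu}.
\tag{1}
$$

The *mean-fields* $h_{i\nu}=\partial\langle\mathscr H\rangle/\partial q_{i\nu}$ are polynomials in the rows other than $q_i$. For each $i$ they satisfy $\langle\mathscr H\rangle=\sum_\nu q_{i\nu}h_{i\nu}$. The update $U_i:\mathscr Q\to\mathscr Q$ is the continuous map that replaces row $i$ by

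$$
\sigma_{i\nu}(q)=\frac{\exp(-h_{i\nu}(q)/T)}{\sum_{\mu}\exp(-h_{i\mu}(q)/T)}
\tag{2}
$$

and keeps all other rows. The *mean-field equations* are $U_iq=q$ for $i=1,\dots,N$.

A *site visitation schedule* is a map $v:\{0,1,2,\dots\}\to\{1,\dots,N\}$ that takes every value infinitely often. From an initial condition $q^0\in\mathscr Q$ it generates the sequence

$$
q^{t+1}=U_{v(t)}\,q^t .
\tag{3}
$$

This is the scheme of Eq. (19) in Ref. [1].

### 2.2. Two notions of locality

**Definition 1** (Local minima). A point $p\in\mathscr Q$ is a *single-site minimum* if $\mathscr F_T(q)>\mathscr F_T(p)$ for every $q\in\mathscr Q$ that differs from $p$ in exactly one row. It is a *Euclidean local minimum* if $\mathscr F_T(q)\ge\mathscr F_T(p)$ for all $q\in\mathscr Q$ sufficiently close to $p$.

The first notion allows changes of any size at one site. The second allows small changes at all sites together.

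## 3. Convergence by counting

### 3.1. Descent of the free energy

**Proposition 1.** *For every $q\in\mathscr Q$ and every site $i$,*

$$
\mathscr F_T(q)-\mathscr F_T(U_iq)=T\sum_\nu q_{i\nu}\log\frac{q_{i\nu}}{\sigma_{i\nu}(q)}\ \ge\ \frac T2\,\|U_iq-q\|^2 .
\tag{4}
$$

*Consequently, every solution of the mean-field equations is a single-site minimum, and every sequence (3) satisfies $\|q^{t+1}-q^t\|\to0$.*

### 3.2. Subsystems of the mean-field equations

A schedule may neglect some sites for arbitrarily long periods. It is therefore natural to study the equations for a subset of the sites while the others are frozen. Throughout, finite sets count as countable.

**Proposition 2.** *For every $S\subseteq\{1,\dots,N\}$ and every $p\in\mathscr Q$, the set*

$$
Z(S,p)=\{q\in\mathscr Q:\ U_iq=q\ \text{ for } i\in S,\quad q_j=p_j\ \text{ for } j\notin S\}
$$

*is countable.*

In suitable coordinates, each equation says that the logarithm of one variable equals a rational function of all the variables. Nothing else about $\mathscr H$ is used.

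### 3.3. Arbitrary visitation schedules

**Theorem 1.** *Let $\mathscr H:\mathscr M\to\mathbb R$ be arbitrary, let $T>0$, and let $v$ be any site visitation schedule. For every $q^0\in\mathscr Q$, the sequence (3) converges. Its limit solves the mean-field equations and is a single-site minimum of $\mathscr F_T$ over $\mathscr Q$.*

The idea is to choose an accumulation point $p$ that is fixed by as few updates as possible. Late in the run, only these updates can occur near $p$, since any other would cause a long step. If the run keeps leaving $p$, it produces a solution of the corresponding subsystem at every small distance from $p$. This contradicts Proposition 2. Proofs of both propositions and of the theorem are given in the Appendix.

## 4. Euclidean local minima

### 4.1. Counterexamples

The single-site minimum in Theorem 1 cannot be replaced by a Euclidean one.

**Proposition 3.** *In each of the following cases, and for every schedule, the limit of (3) is not a Euclidean local minimum:*

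(i) *the graph partitioning criterion $\mathscr H^{\mathrm{gp}}=\sum_\nu\sum_{i\ne j}M_{i\nu}M_{j\nu}D_{ij}$, with $N=K=2$, $D_{12}=D_{21}=1$, $0<T<1$, and uniform $q^0$;*

(ii) *the criterion $\mathscr H=-\prod_{i=1}^4(M_{i1}-M_{i2})$, with $N=4$, $K=2$, one suitable $T>0$, and any $q^0$ in a certain non-empty open subset of $\mathscr Q$.*

Case (i) is the well-known symmetric fixed point of the two-spin Ising model; see Ref. [16] for its dynamics. Case (ii) shows that random initialization does not rescue the Euclidean statement. Its cost function is permutation invariant and independent of the dissimilarities, so it satisfies both axioms that define a clustering criterion in Ref. [1].

### 4.2. Restarts

The Euclidean conclusion is recovered if the scheme may be restarted. Whenever a limit is not a Euclidean local minimum, there are points of lower free energy arbitrarily close to it.

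**Proposition 4.** *For every $\mathscr H$ and $T>0$, the mean-field equations have finitely many solutions. Suppose that, whenever the limit of (3) is not a Euclidean local minimum, the scheme is restarted from a point with lower free energy than that limit. Then a Euclidean local minimum is obtained after finitely many restarts.*

No efficient method for finding the restart points is claimed. The proof uses one cited fact about semianalytic sets, on which Theorem 1 does not depend.

## 5. Conclusion

At fixed positive temperature, the unmodified mean-field scheme converges to a single-site minimum for all cost functions, initial conditions and schedules admitted in Ref. [1]. The proof needs only that the steps tend to zero and that every subsystem has countably many solutions. Convergence to a Euclidean local minimum fails in general. Unlike the Łojasiewicz approach, the argument relies on the logarithmic form of the entropy and gives no rate of convergence.

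## Appendix

**Proof of Proposition 1.** By Eq. (2), $h_{i\nu}=-T\log\sigma_{i\nu}+c$, where $c$ depends on neither $\nu$ nor $q_i$. Substituting this into Eq. (1) gives

$$
\mathscr F_T(q)=T\sum_\nu q_{i\nu}\log\frac{q_{i\nu}}{\sigma_{i\nu}}+(\text{terms independent of }q_i).
$$

The vector $\sigma_i$ is also independent of $q_i$, and the sum vanishes at $q_i=\sigma_i$. This proves the equality in (4).

Since $(x\log x)''\ge1$ on $(0,1]$, we have $a\log(a/b)\ge a-b+\frac12(a-b)^2$ for $a\in[0,1]$ and $b\in(0,1]$. Summing over $\nu$ proves the inequality.

If $p$ solves the mean-field equations and $q$ differs from $p$ exactly in row $i$, then $U_iq=p$. Hence (4) gives $\mathscr F_T(q)>\mathscr F_T(p)$. Finally, $\mathscr F_T$ is bounded on $\mathscr Q$, so summing (4) along the sequence (3) gives $\sum_t\|q^{t+1}-q^t\|^2<\infty$. □

**Proof of Proposition 2.** For $q\in Z(S,p)$, the rows indexed by $S$ are strictly positive by Eq. (2). Put $y_{i\nu}=q_{i\nu}/q_{iK}$ for $i\in S$ and $\nu<K$. These $n=|S|(K-1)$ positive numbers determine $q$, because the other rows are frozen and

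$$
q_{iK}=\frac1{1+\sum_{\mu<K}y_{i\mu}},\qquad q_{i\nu}=y_{i\nu}\,q_{iK}.
$$

By Eq. (2) they satisfy

$$
\log y_{i\nu}=\frac{h_{iK}(q)-h_{i\nu}(q)}{T}\qquad(i\in S,\ \nu<K).
$$

The right-hand sides are rational functions of $y$ without poles in $(0,\infty)^n$. Lemma A.1 below therefore applies. □

For the lemma, a *box* is a product of open intervals. A function $f$ on a box is *algebraic* (a Nash function) if it is real-analytic and $P(y,f(y))\equiv0$ for some non-zero real polynomial $P$. This class is closed under sums, products, division by nowhere vanishing members, partial differentiation and composition, including the fixing of variables. The implicit function theorem holds within the class. These facts can be found in Ref. [17, Sections 2.9 and 8.1].

The logarithm is not algebraic on any interval. An identity $P(x,\log x)=0$ would extend analytically to $(0,\infty)$, whereas one monomial $x^a(\log x)^b$ dominates all others as $x\to\infty$.

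**Lemma A.1.** *Let $a_1,\dots,a_n$ be algebraic functions on a box $B\subseteq(0,\infty)^n$. Then the set $Z$ of solutions in $B$ of*

$$
\log y_k=a_k(y),\qquad k=1,\dots,n,
\tag{5}
$$

*is countable.*

**Proof.** We use induction on $n$. For $n=0$ the box is a single point. Let $n\ge1$.

*Step 1: an algebraic function $f\not\equiv0$ on a box $V\subseteq B$ vanishes at only countably many points of $Z$.*

Every zero of $f$ has finite order. It therefore lies in a set $\{\tilde f=0,\ \nabla\tilde f\ne0\}$, where $\tilde f$ is $f$ or one of its countably many iterated partial derivatives. By the implicit function theorem, each such set is covered by countably many graphs $y_j=\varphi(y')$ contained in $V$. Here $y'$ is $y$ with the coordinate $y_j$ omitted, and $\varphi$ is algebraic on a box.

On one such graph, substitute $y_j=\varphi(y')$ into the equations (5) with $k\ne j$. The result is a system of the same form in $n-1$ variables. By induction it has countably many solutions, which proves Step 1.

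*Step 2: if $Z$ is uncountable, then the logarithm is algebraic.*

Put $g_k=\log y_k-a_k$. The entries of the Jacobian matrix of $(g_1,\dots,g_n)$ are algebraic. Let $m$ be its maximal rank on $B$, and let $\Delta\not\equiv0$ be an $m\times m$ minor, with $\Delta=1$ if $m=0$. After renumbering equations and variables together, $\Delta$ uses the rows $1,\dots,m$.

By Step 1, the set $Z\cap\{\Delta\ne0\}$ is uncountable. Since $\mathbb R^n$ has a countable base, this set contains a point $z$ such that every neighborhood of $z$ contains uncountably many points of $Z$. The inverse function theorem then excludes $m=n$.

Choose a small box $V\ni z$ on which $\Delta$ has no zero. The Jacobian has constant rank $m$ there. By the rank theorem, after shrinking $V$, we have $g_n=\Phi(g_1,\dots,g_m)$ on $V$ with $\Phi$ smooth. Hence

$$
\nabla g_n=\sum_{k=1}^m c_k\nabla g_k,\qquad c_k=(\partial_k\Phi)(g_1,\dots,g_m).
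$$

Cramer's rule, applied to the columns of $\Delta$, shows that each $c_k$ is algebraic on $V$. On the uncountable set $Z\cap V$ it takes the single value $\partial_k\Phi(0)$. By Step 1, $c_k$ is constant on $V$.

Thus $g_n-\sum_kc_kg_k$ has zero gradient on $V$ and equals a constant $C$. In other words,

$$
\log y_n=C+a_n(y)+\sum_{k=1}^m c_k\bigl(\log y_k-a_k(y)\bigr).
$$

Now fix $y_1,\dots,y_{n-1}$. Since $m<n$, the right-hand side is an algebraic function of $y_n$. This is impossible, so $Z$ is countable. □

**Proof of Theorem 1.** For $q\in\mathscr Q$ let $S(q)=\{i:U_iq=q\}$. By compactness, the sequence $(q^t)$ has accumulation points. Choose one, $p$, for which $S=S(p)$ has the fewest elements. By continuity, there are $\rho,\varepsilon>0$ such that

$$
\|U_iq-q\|\ge\varepsilon\qquad\text{whenever } i\notin S \text{ and } \|q-p\|\le\rho .
\tag{6}
$$

Suppose that $q^t$ does not converge to $p$. After decreasing $\rho$, we have $\|q^t-p\|>\rho$ infinitely often.

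Fix $r\in(0,\rho)$. Choose times $t_1<t_2<\cdots$ with $q^{t_k}\to p$ and $\|q^{t_k}-p\|<r$. By Proposition 1, we may assume that all steps from time $t_1$ on are shorter than $\varepsilon$. Let $s_k$ be the first time after $t_k$ with $\|q^{s_k}-p\|\ge r$. Let $p'$ be an accumulation point of $(q^{s_k})$. It has three properties.

1. $\|p'-p\|=r$. Indeed, $q^{s_k-1}$ is at distance less than $r$ from $p$, and the step lengths tend to zero.
2. $p'_j=p_j$ for $j\notin S$. Indeed, (6) forces $v(t)\in S$ for $t_k\le t<s_k$, so that $q_j^{s_k}=q_j^{t_k}\to p_j$.
3. $S(p')=S$. Indeed, (6) gives $S(p')\subseteq S$. Since $p'$ is an accumulation point of $(q^t)$, the choice of $p$ gives equality.

Hence $Z(S,p)$ contains a point at distance $r$ from $p$ for every $r\in(0,\rho)$. This contradicts Proposition 2. Therefore $q^t\to p$.

For each site $i$, pass to the limit in Eq. (3) along the infinitely many times with $v(t)=i$. This gives $U_ip=p$. By Proposition 1, $p$ is a single-site minimum. □

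**Proof of Proposition 3.** For $K=2$ put $x_i=q_{i1}-q_{i2}$. Then $\sum_\nu q_{i\nu}\log q_{i\nu}=\eta(x_i)$, where $\eta$ is even and $\eta'=\operatorname{artanh}$.

(i) Here $\mathscr F_T=1+x_1x_2+T\eta(x_1)+T\eta(x_2)$. The updates are $x_1\leftarrow-\tanh(x_2/T)$ and $x_2\leftarrow-\tanh(x_1/T)$, and both fix the origin. However,

$$
\mathscr F_T(x,-x)-\mathscr F_T(0,0)=(T-1)x^2+O(x^4),
$$

which is negative for small $x\ne0$.

(ii) Here $\mathscr F_T=-x_1x_2x_3x_4+T\sum_i\eta(x_i)$, and the update is $x_i\leftarrow\tanh\bigl(T^{-1}\prod_{j\ne i}x_j\bigr)$. The positive function $x^3/\operatorname{artanh}x$ tends to zero at both ends of $(0,1)$. Let $T$ be its maximum and $\xi$ its largest maximizer.

Since $\tanh(\xi^3/T)=\xi$, every update maps $[\xi,1]^4$ into itself. Start anywhere in $(\xi,1)^4$. By Theorem 1 the iterates converge to a solution of the mean-field equations, which lies in $[\xi,1)^4$. Its largest coordinate $x$ satisfies $T\operatorname{artanh}x\le x^3$. Thus $x$ is a maximizer, so $x=\xi$ and the limit is $(\xi,\xi,\xi,\xi)$.

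On the diagonal,

$$
\frac{d}{dx}\mathscr F_T(x,x,x,x)=4\,(T\operatorname{artanh}x-x^3)\ge0\qquad(0<x<1).
$$

This derivative is analytic and not identically zero, so its zeros are isolated. Hence $\mathscr F_T(x,x,x,x)<\mathscr F_T(\xi,\xi,\xi,\xi)$ for all $0<x<\xi$. □

**Proof of Proposition 4.** The solution set is compact, and it is countable by Proposition 2. It is defined by finitely many analytic equations and inequalities, and every such set is locally connected [18, Section 2]. A non-empty connected countable metric space is a single point. The solution set is therefore discrete, and hence finite.

By Theorem 1 and Eq. (4), the successive limits are solutions with strictly decreasing free energy. Thus only finitely many restarts occur, and the last limit is a Euclidean local minimum. □
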